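\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\e}{\bm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Dm}{\Delta_\mu}
\allowdisplaybreaks

\begin{document}

\title{Convergence and Arbitrary Stability Patterns\\
in Deep Periodic Colored Brownian Stacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability and the stationary law of a colored Markov-modulated Brownian
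motion are computed by a backward recursion that starts at the top color. We ask
whether this recursion settles as the stack becomes deeper. We consider stacks
with $p$ phases in which each color launches only the next one, the parameters
repeat with period $k$ below an arbitrary top color, and all censored drifts are
negative. The recursion converges along the period for every such stack if and
only if $k=1$ or $p\le2$. For $k=1$ the convergence is geometric at every load,
and the limit is explicit and independent of the top. For $p=2$ and $k\ge2$ the
limit can depend on the top. For $p\ge3$ and $k\ge2$ the stability of a further
base color can vary with depth in any prescribed way: we construct a fixed
periodic pattern and base such that, for every set $\mathcal S$ of nonnegative
integers, some value of one transition rate in the top color makes the stack
with $m$ periods stable exactly when $m\in\mathcal S$.
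\end{abstract}

\section{Introduction}
\label{sec:intro}

A preemptive stack usually has a capacity, such as the size of a last-come,
first-served buffer, the number of interrupt levels in a processor, or the
recursion limit of a program. Raising the capacity inserts more levels of the
same kind between the bottom and the top. One expects the lowest levels
eventually to stop noticing, so that all sufficiently deep stacks are stable or
unstable together. This paper examines that expectation.

Our setting is the colored Markov-modulated Brownian motion (MMBM) of
\citet{BMP2026}, which builds on the colored fluid queues of
\citet{VanHoudt2026}. Each level of the stack is a color. The highest occupied
color moves as an MMBM, and may launch a higher color at a random positive
height. Both papers fix the number of colors and obtain a product-form
stationary law by a backward recursion. In the Brownian model, the first-passage
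matrix of each color enters the effective phase dynamics of the colors below it.
The stability condition requires a negative drift under each of these effective
dynamics, so it too is produced by the recursion. The effect of depth is
therefore a question about the orbits of a nonlinear map on intensity matrices.

We study stacks in which each color launches only the next one. This is the case
without color skipping in \citet[Section~5.1]{VanHoudt2026}. The parameters
repeat with period $k$ below a fixed top color. Period one describes a finite
buffer of identical jobs, and period two describes two routines that call each
other. Assuming that the effective drifts are negative, so that the recursion can
be continued indefinitely, we obtain the classification in
Table~\ref{tab:main}. With a single phase the recursion is trivial.

\begin{table}[htb]
\centering
\begin{tabular}{llll}
\hline
Period & Phases & Recursion along the period & Result\\
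\hline
$k=1$ & any $p$ & converges, limit independent of the top
& Theorem~\ref{thm:one}\\
$k\ge2$ & $p=2$ & converges, limit can depend on the top
& Theorem~\ref{thm:two}\\
$k\ge2$ & $p\ge3$ & need not converge
& Theorem~\ref{thm:three}\\
\hline
\end{tabular}
\caption{The backward recursion at large depth, without color skipping and under
Assumption~\ref{ass:drift}.}
\label{tab:main}
\end{table}

In the last case, stability need not follow any rule. Place $m$ periods between
a base color and a top color. For a suitable fixed pattern and base, every set of
values of $m$ is the set on which the stack is stable, for some value of a single
rate in the top color. Three phases and two alternating types of color suffice. A
second example has no tuned top: launches beyond the capacity are simply lost,
and the stack is stable exactly for even $m$. In the first case, by contrast, the
convergence is geometric. When all phase drifts are negative, this determines the
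stationary law of the active color in the regulated-base model up to constant
factors, uniformly in the capacity.

The closest earlier work concerns period one, where the recursion is a
fixed-point iteration for the first-passage matrix of a Markov additive process
\citep{DAuria2010,BLM2022b}. For M/G/1-type chains,
\citet[Theorem~13]{BLM2022a} prove convergence from stochastic starting matrices,
under nonpositive drift, for iterations that solve a polynomial equation at each
step. Their Theorem~5 records convergence at any drift for the classical explicit
iteration. Theorem~\ref{thm:one} is a counterpart of these results, with a
geometric rate at every load, and its proof starts from a continuous version of
their error identity. Its limit is a rank-one shift of the kind used by
\citet{HMR2001}. We know of no earlier version of the results for $k\ge2$.

The methods for $k\ge2$ have other precedents. With two phases the recursion
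turns out to be a planar competitive map. The classical convergence theorems for
such maps need an injectivity or orientation hypothesis
\citep{deMottoni1981,Smith1998}, which we replace by a contraction estimate for
incomparable pairs. Our two-phase example realizes the scalar recursion of
\citet{KarpSipser1981}, which also governs games on Poisson trees
\citep{HolroydMartin2021}. Chaotic recursions are known for spin systems on
hierarchical lattices \citep{McKay1982}, and the last step of our three-phase
construction is the interval-covering argument of \citet{LiYorke1975}.

Section~\ref{sec:background} collects the facts we need about MMBMs and colored
stacks, and Section~\ref{sec:model} defines periodic stacks of growing depth.
Section~\ref{sec:results} states the main theorems. The counterexamples are built
in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} lists two
remaining questions. The convergence proofs are in Appendix~\ref{app:proofs}.

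\section{Background}
\label{sec:background}

The phase space is $E=\{1,\dots,p\}$, and $\e$ is the column vector of ones. A
subintensity matrix has nonnegative off-diagonal entries and nonpositive row
sums. It is an intensity matrix if the row sums vanish. Inequalities and absolute
values are entrywise, and $\|\cdot\|$ is the maximum absolute row sum. We often
use the identity
\begin{equation}
\label{eq:duhamel}
e^{Vy}-e^{V'y}=\int_0^y e^{V(y-s)}(V-V')e^{V's}\,\dd s .
\end{equation}

\subsection{First Passage for Markov-Modulated Brownian Motion}

Let $\Dm=\diag(\mu_i)$ and $A=\diag(A_i)$, where $A_i=\sigma_i^2/2>0$. Given an
irreducible subintensity matrix $S$, consider the MMBM with drifts $\mu_i$,
volatilities $\sigma_i$ and phase matrix $S$, killed at rates $-S\e$. Started at
level $y$ in phase $i$, it reaches zero alive and in phase $j$ with probability
$(e^{Uy})_{ij}$, where $U=\cU(S)$ is a subintensity matrix satisfying
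\begin{equation}
\label{eq:qme}
AU^2+\Dm U+S=0
\end{equation}
\citep{Rogers1994,Asmussen1995,DAuria2010}. If $S$ is an intensity matrix with
invariant probability vector $\xi$, its \emph{drift} is $d=\xi\Dm\e$. When $d<0$,
zero is reached almost surely and $\cU(S)$ is an intensity matrix. The following
properties are standard, and we include the short proofs.

\begin{lemma}
\label{lem:basic}
Let $S$ be an irreducible subintensity matrix, and let $V$ be any subintensity
solution of \eqref{eq:qme}.
\begin{enumerate}[label=(\alph*)]
\item $V$ is irreducible, and $A_iV_{ii}^2+\mu_iV_{ii}\le-S_{ii}$ for all $i$.
\item $\cU(S')\le V$ for every irreducible subintensity matrix $S'\le S$.
\item If $S$ is an intensity matrix with negative drift, then $U=\cU(S)$ is the
only intensity matrix solving \eqref{eq:qme}, and it depends continuously on such
data $(A,\Dm,S)$. All eigenvalues of $K=U+A^{-1}\Dm$ have negative real part, and
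$(zI-K)^{-1}>0$ for $z\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A block triangular form of $V$ would be inherited by $S=-AV^2-\Dm V$. The
inequality follows from the diagonal of \eqref{eq:qme}, since
$(V^2)_{ii}\ge V_{ii}^2$.

(b) The generator of the MMBM with phase matrix $S'$, applied to the columns of
$x\mapsto e^{Vx}$, gives $(S'-S)e^{Vx}\le0$. Each column therefore defines a
bounded nonnegative supermartingale up to the passage time. Optional stopping
gives $e^{\cU(S')y}\le e^{Vy}$, and we differentiate at $y=0$.

(c) Two ordered matrices with equal row sums coincide, so uniqueness follows from
(b). Uniqueness and the bound in (a) give continuity. Next, $\xi AKU=-\xi S=0$ and
$\xi AK\e=d$. Thus $\xi AK=d\beta<0$, where $\beta$ is the invariant probability
vector of $U$. Since $\xi A>0$ and $K$ is irreducible with nonnegative
off-diagonal entries, Perron--Frobenius theory gives the last assertions.
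\end{proof}

\subsection{Colored Stacks without Color Skipping}
\label{sec:stack}

A stack has colors $1,\dots,C$ with workloads $X_1,\dots,X_C$. The highest
occupied color is active and the others are frozen. A color $c\ge2$ is removed
when its workload reaches zero, and color $c-1$ then resumes in the current
phase.

Each color has a \emph{type} $\theta=(\Dm,A,T,D)$. The matrices $\Dm$ and $A$
govern its workload. For $i\ne j$, $T_{ij}\ge0$ is the rate of a first-kind
transition, which changes only the phase. The entries of $D$ are finite
nonnegative measures on $(0,\infty)$ with finite first moments. In phase $i$, the
next color is launched in phase $j$ with height in $\dd y$ at rate
$D_{ij}(\dd y)$. In the notation of \citet{BMP2026},
$D_{ij}=T^{(c,c+1)}_{ij}F^{(c,c+1)}_{ij}$. We require
$Q=T+D((0,\infty))$ to be an irreducible intensity matrix. A \emph{top} is a type
with $D=0$.

In the regulated-base model, color $1$ is reflected at zero. In the hold-and-jump
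model it is removed, and the empty state relaunches it according to a pair
$(T,D)$ as above with $D\ne0$.

For a subintensity matrix $V$, define the return map and the recursion step of a
type by
\begin{equation}
\label{eq:step}
\cR(V)=T+\int D(\dd y)\,e^{Vy},\qquad \Psi(V)=\cU(\cR(V)).
\end{equation}
The subintensity matrix $\cR(V)$ is irreducible, because $Q$ is irreducible and
$e^{Vy}$ has a positive diagonal. It is an intensity matrix when $V$ is. By
\eqref{eq:duhamel}, $\cR$ is nondecreasing and Lipschitz. By
Lemma~\ref{lem:basic}, $\Psi$ is nondecreasing and has bounded range.

Suppose that color $c+1$, launched at height $y$, depletes almost surely with
phase transition matrix $e^{Vy}$. We call $V$ its depletion exponent. Then color
$c$, observed only while it is active, is an MMBM with phase matrix $\cR(V)$. The
drift of this MMBM is the \emph{censored drift} of color $c$. When it is
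negative, the depletion exponent of color $c$ is $\Psi(V)$. If all censored drifts
are negative, the stack has a product-form stationary probability law under
either boundary convention
\citep[Lemma~4.1, Proposition~4.2, Theorems~4.8 and~4.9]{BMP2026}.

\section{Periodic Stacks of Growing Depth}
\label{sec:model}

Since the recursion starts at the top, we number types by their distance from it.
Fix a top $\theta_0$ and types $\theta_1,\theta_2,\dots$ with
$\theta_{n+k}=\theta_n$ for $n\ge1$. A subscript $n$ on $\cU$, $\cR$, $\Psi$ or
$T$ refers to $\theta_n$. The backward recursion is
\begin{equation}
\label{eq:recursion}
U_0=\cU_0(T_0),\qquad U_n=\Psi_n(U_{n-1}),\quad n\ge1.
\end{equation}

\begin{assumption}[Negative censored drifts]
\label{ass:drift}
The matrices $T_0,\cR_1(U_0),\cR_2(U_1),\dots$ have negative drift for the types
$\theta_0,\theta_1,\theta_2,\dots$, respectively.
\end{assumption}

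This is the stability assumption of \citet{BMP2026}, imposed at every depth. It
holds automatically if all the coefficients $\mu_i$ are negative. Under it, every
$U_n$ is an irreducible intensity matrix, and $U_n$ is the depletion exponent of
a color with $n$ colors above it. Replacing $n$ by $n+k$ inserts one full period
above that color. We say that the recursion \emph{converges along the period} if
$\lim_{m\to\infty}U_{km+r}$ exists for each $r$.

To see how depth affects stability, fix one more type $\theta_{\mathrm b}$, the
\emph{base}, with no restriction on its drift. Let $\Sigma_n$ be the stack with
$n+2$ colors whose types, from bottom to top, are
\[
\theta_{\mathrm b},\ \theta_n,\ \theta_{n-1},\ \dots,\ \theta_1,\ \theta_0 .
\]
Write $d_{\mathrm b}(V)$ for the drift of $\cR_{\mathrm b}(V)$. It is a
continuous function of the intensity matrix $V$. We call a stack \emph{stable} if
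it has a stationary probability law, and \emph{transient} if $X_1(t)\to\infty$
almost surely from every initial state.

\begin{lemma}
\label{lem:base}
Under Assumption~\ref{ass:drift} and either boundary convention, $\Sigma_n$ is
stable if $d_{\mathrm b}(U_n)<0$ and transient if $d_{\mathrm b}(U_n)>0$.
\end{lemma}

\begin{proof}
The first claim is the result quoted in Section~\ref{sec:stack}. For the second,
excursions above the base end almost surely, and finitely many occur in any
bounded interval of the base's active time. It therefore suffices to work on that
clock. There the free MMBM has positive drift and tends to infinity, and
reflection can only increase it. In the hold-and-jump model, the base avoids zero
forever with positive probability from every positive height and every phase.
There are finitely many relaunch laws, so almost surely one relaunch does so.
\end{proof}

In particular, suppose that $U_{km+r}$ converges to a limit at which
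$d_{\mathrm b}\ne0$. Then $\Sigma_{km+r}$ is either stable for all large $m$ or
transient for all large $m$.

\section{Backward Recursion at Large Depth}
\label{sec:results}

\subsection{Identical colors}

For $k=1$ we drop the subscript from the repeated type. Any limit of
\eqref{eq:recursion} solves
\begin{equation}
\label{eq:G}
AG^2+\Dm G+T+\int D(\dd y)\,e^{Gy}=0 .
\end{equation}
This is the first-passage equation for the total workload of a stack with
unlimited capacity. If $\pi$ is the invariant probability vector of $Q$, the mean
rate of change of that workload is
\[
\kappa=\pi\Big(\Dm+\int y\,D(\dd y)\Big)\e .
\]
Assumption~\ref{ass:drift} allows $\kappa$ to have either sign or to vanish.

\begin{theorem}[Identical colors]
\label{thm:one}
Let $k=1$ and suppose that Assumption~\ref{ass:drift} holds. Equation
\eqref{eq:G} has a least subintensity solution $G$, which is irreducible. Let $u$
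be its left Perron vector, with $u\e=1$, and put
\[
U_\infty=G-G\e u .
\]
There is $\vartheta\in(0,1)$, depending only on the repeated type, such that
$\|U_n-U_\infty\|=O(\vartheta^n)$. In particular, the limit does not depend on
the top.
\end{theorem}

The matrix $U_\infty$ describes the chain with generator $G$, restarted from its
quasi-stationary law $u$ whenever it is killed. The proof is in
Appendix~\ref{app:proofs}. It writes $U_n-G$ as an integral of
$(U_0-G)e^{Gs}$ against nonnegative matrix weights acting from the left. All the
nonlinearity is in the weights. On the right there is only the semigroup of $G$,
whose spectral gap suppresses every direction other than $u$.

The geometric rate makes the errors summable over the colors, which gives a
uniform estimate for the stationary law.

\begin{corollary}
\label{cor:depth}
In the setting of Theorem~\ref{thm:one}, suppose that the repeated type has
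$D\ne0$ and $\mu_i<0$ for all $i$. Consider the regulated-base stack with types
$\theta_{C-1},\dots,\theta_0$ from bottom to top. Let $q_C(j)$ be the probability
that color $j$ is active under its product-form stationary law. There are
$\varrho>0$ and $c_0\ge1$ such that
\[
\frac1{c_0}\,\frac{\varrho^j}{\sum_{i=1}^C\varrho^i}
\le q_C(j)\le
c_0\,\frac{\varrho^j}{\sum_{i=1}^C\varrho^i},
\qquad 1\le j\le C<\infty,
\]
and $\varrho-1$ has the sign of $\kappa$. Thus the stack is full with probability
of order $\varrho^C$, $1/C$ or $1$ according as $\kappa<0$, $\kappa=0$ or
$\kappa>0$.
\end{corollary}

\subsection{Two phases}

With several types there is no common semigroup, and the preceding argument is
unavailable. For two phases, convergence holds for a different reason.

\begin{theorem}[Two phases]
\label{thm:two}
Let $p=2$ and $k\ge1$, and suppose that Assumption~\ref{ass:drift} holds. Then
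the recursion converges along the period. For every $k\ge2$ there are types
$\theta_1,\dots,\theta_k$ for which two different tops satisfy
Assumption~\ref{ass:drift} and give different limits.
\end{theorem}

Each step preserves the order in which one exponent favors phase $2$ more than
another does. If $U_n$ and $U_{n+k}$ are ever comparable, the orbit is eventually
monotone along the period. If they never are, we show that the product of their
two logarithmic discrepancies contracts at every step. The details are in
Appendix~\ref{app:proofs}. The dependence on the top is proved in
Example~\ref{ex:two}.

\subsection{Three or more phases}

In all remaining cases convergence can fail, and the failure can be seen in the
stability of the stack.

\begin{theorem}[Arbitrary stability patterns]
\label{thm:three}
Let $p\ge3$ and $k\ge2$. The following hold under either boundary convention.
\begin{enumerate}[label=(\alph*)]
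\item There are types $\theta_1,\dots,\theta_k$, a base, and tops $\theta_0(t)$,
$0\le t\le13$, differing only in the rate of one first-kind transition, with the
following property. For every set $\mathcal S\subset\{0,1,2,\dots\}$ there is $t$
such that $\Sigma_{km}$ is stable for all $m\in\mathcal S$ and transient for all
$m\notin\mathcal S$.
\item There are types $\theta_1,\dots,\theta_k$ and a base such that, when the
top is $\theta_k$ with its launches discarded, $\Sigma_{km}$ is stable for even
$m$ and transient for odd $m$, and $U_{km}$ does not converge.
\end{enumerate}
In both parts all launch heights are deterministic, and every color above the
base has drift $-1$ in every phase, so Assumption~\ref{ass:drift} holds.
\end{theorem}

The proof occupies Section~\ref{sec:examples}. Together, the three theorems show
that Assumption~\ref{ass:drift} forces convergence along the period exactly when
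$k=1$ or $p\le2$.

\begin{remark}
\label{rem:overload}
Start the recursion from $-\rho I$ instead of $U_0$, with $\rho$ large. Since each
$\Psi_n$ is nondecreasing and bounded, the resulting iterates increase along the
period and lie below $U_n$. If their limits are intensity matrices, then $U_n$ has
the same limits, because the row sums agree. This is the argument of
\citet[Theorem~13]{BLM2022a}. The distinctions in Table~\ref{tab:main} therefore
arise only in the overloaded case, where these minimal limits are defective.
\end{remark}

\section{Constructions and Examples}
\label{sec:examples}

We design the examples without Brownian noise and then restore it. A
\emph{skeleton} is a pair $(T,D)$ as in Section~\ref{sec:stack}, except that $Q$
may be reducible. Its return map $\cR$ is still given by \eqref{eq:step}, and is
bounded and Lipschitz on intensity matrices. Its \emph{$\varepsilon$-version} is
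the type
\[
\big(-I,\ \varepsilon I,\ T+\varepsilon(\e\e^\top-pI),\ D\big).
\]
Let $\Psi^\varepsilon$ be the step of this type. For an intensity matrix $V$, the
exponent $U=\Psi^\varepsilon(V)$ satisfies
$U=\cR(V)+\varepsilon(\e\e^\top-pI)+\varepsilon U^2$. Lemma~\ref{lem:basic}(a)
gives $\|U\|\le2(\max_i|T_{ii}|+p\varepsilon)$. Hence
\begin{equation}
\label{eq:eps}
\sup_V\|\Psi^\varepsilon(V)-\cR(V)\|\longrightarrow0
\qquad(\varepsilon\downarrow0),
\end{equation}
where $V$ ranges over all intensity matrices. In particular, the
$\varepsilon$-version of $(S,0)$ is a top whose exponent tends to $S$, uniformly
for $S$ in a bounded set.

\begin{lemma}
\label{lem:skeleton}
Let $\cR'$ and $\cR''$ be the return maps of two skeletons with deterministic
launch heights. Let $k\ge2$ and $\delta>0$. For every sufficiently small
$\varepsilon$ there are types $\theta_1,\dots,\theta_k$, with drifts $-1$ and
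deterministic launch heights, whose period map
$\Phi=\Psi_k\circ\dots\circ\Psi_1$ satisfies
\[
\|\Phi(V)-\cR''(\cR'(V))\|\le\delta
\]
for every intensity matrix $V$. The type $\theta_k$ is the $\varepsilon$-version
of the second skeleton.
\end{lemma}

\begin{proof}
Between the two skeletons insert $k-2$ copies of the skeleton that launches from
each phase into the same phase, at rate $1/h$ and height $h$. Its return map
sends $V$ to $(e^{Vh}-I)/h$. This matrix has norm at most $\|V\|$ and lies within
$h\|V\|^2$ of $V$. Since $\cR'$ is bounded and $\cR''$ is Lipschitz, the
composition of all $k$ return maps is uniformly within $\delta/2$ of
$\cR''\circ\cR'$ for small $h$. Fix such an $h$, take $\varepsilon$-versions, and
use \eqref{eq:eps} and the Lipschitz property of the return maps.
\end{proof}

In the skeletons below, every launch has height $1$, and rates that are not
mentioned are zero.

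\begin{example}[Two phases can remember the top]
\label{ex:two}
Let $p=2$. The first skeleton launches from phase $2$ into phase $1$ at rate $5$,
and the second launches from phase $1$ into phase $2$ at rate $5$. Put
$x(V)=(e^V)_{11}$. The only transition of $\cR'(V)$ is $2\to1$, at rate $5x(V)$.
The only transition of $\cR''(\cR'(V))$ is then $1\to2$, at rate $5e^{-5x(V)}$.
Thus $x(\cR''(\cR'(V)))=f_0(x(V))$, where
\[
f_0(x)=\exp(-5e^{-5x}).
\]
This function is increasing, with $f_0(0.1)<0.05$ and $f_0(0.5)>0.65$. Apply
Lemma~\ref{lem:skeleton} with $\delta=0.05$. Since $|x(V)-x(V')|\le\|V-V'\|$, the
sets $\{x\le0.1\}$ and $\{x\ge0.5\}$ are both invariant under $\Phi$. By
\eqref{eq:eps}, each contains the exponent of a top with drifts $-1$. These two
tops cannot have the same limit, which proves the second assertion of
Theorem~\ref{thm:two}.
\end{example}

A third phase makes a nonmonotone response possible. Suppose that phase $2$ is a
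brief stop on the way from phase $1$ to an absorbing phase $3$. Being in phase
$2$ at time $1$ is then unlikely both when absorption is slow and when it is
fast. We use this to build a map with a hump.

Let $p\ge3$ and $L>0$, and let $N$ be large. Define two skeletons as follows.
\begin{itemize}
\item The first has first-kind transitions $1\to2$ at rate $10$ and $2\to3$ at
rate $N$. It launches from phase $2$ into phase $1$ at rate $LN$.
\item The second has first-kind transitions $j\to1$ at rate $N^2$ for every
$j\ge3$. It launches from phase $1$ into phase $1$ at rate $60N$.
\end{itemize}
Let $S_t$ be the intensity matrix with transitions $1\to2$ at rate $t$ and
$j\to1$ at rate $N^2$ for $j\ge3$. Let $\theta_0(t)$ be the
$\varepsilon$-version of $(S_t,0)$, with exponent $U_0(t)$. Then $\theta_0(0)$ is
the $\varepsilon$-version of the second skeleton with its launches discarded.

For an intensity matrix $V$, let $\nu$ be the first row of $e^V$, and put
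\[
w(V)=-\log(1-\nu_2),\qquad \zeta(V)=1-\nu_1-\nu_2,\qquad
\cV=\{V:\zeta(V)\le62/N\}.
\]
Since $\nu_1>0$, the function $w$ is finite and continuous. Finally, define
\[
\varphi(w)=\frac{10}{1+Le^{-w}},\qquad f(w)=60\,\varphi(w)\,e^{-\varphi(w)} .
\]

\begin{lemma}
\label{lem:hump}
Fix $p\ge3$, $k\ge2$ and $L>0$. One can choose $N$, $\varepsilon$ and the types in
Lemma~\ref{lem:skeleton} so that, for all $V\in\cV$ and $t\in[0,13]$,
\begin{align}
\zeta(\Phi(V))&\le61/N, & |w(\Phi(V))-f(w(V))|&\le\tfrac12,\label{eq:hump}\\
\zeta(U_0(t))&\le61/N, & |w(U_0(t))-t|&\le\tfrac12.\label{eq:top}
\end{align}
\end{lemma}

\begin{proof}
Let $V\in\cV$, and write $w=w(V)$ and $\zeta=\zeta(V)$. The $O$-terms below are
uniform in $V\in\cV$ as $N\to\infty$.

Under $\cR'(V)$ the phases $j\ge3$ are absorbing, and the block on phases $1,2$ is
\[
\begin{pmatrix}-10&10\\ b&-(b+g)\end{pmatrix},
\qquad b=LN\nu_1,\quad g=N(1+L\zeta),\quad b+g=N(1+Le^{-w}).
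\]
Its eigenvalues are $-s_1$ and $-s_2$, where $s_1\le s_2$ are the roots of
$(s-10)(s-b-g)=10b$. We have $0<s_1\le10$, $s_1+s_2=10+b+g$ and $s_1s_2=10g$.
Consequently $s_2=N(1+Le^{-w})+O(1)$ and $s_1=\varphi(w)+O(1/N)$, and
\begin{equation}
\label{eq:q}
q:=60N\big(e^{\cR'(V)}\big)_{12}
=60N\,\frac{10\,(e^{-s_1}-e^{-s_2})}{s_2-s_1}=f(w)+O(1/N).
\end{equation}

Now consider the chain with generator $W=\cR''(\cR'(V))$, started in phase $1$.
It moves from phase $1$ to the absorbing phase $2$ at rate $q$. It moves from
phase $1$ to $\{3,\dots,p\}$ at some rate $r$ with $q+r\le60N$, and returns from
that set at rate $N^2$. Let $F(y)$ be the probability that it is unabsorbed at
time $y$, and let $\chi(y)$ be the conditional probability that it is then in
$\{3,\dots,p\}$. The forward equations give
\[
F'=-q(1-\chi)F,\qquad
\chi'=r(1-\chi)+q\chi(1-\chi)-N^2\chi\le60N-N^2\chi .
\]
Since $\chi(0)=0$, we have $\chi\le60/N$ throughout. Therefore
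\[
\zeta(W)=\chi(1)F(1)\le60/N,\qquad
w(W)=q\int_0^1(1-\chi(y))\,\dd y=f(w)+O(1/N),
\]
by \eqref{eq:q} and the boundedness of $f$.

Fix $N$ so that the last error is at most $1/4$. The functions $w$ and $\zeta$ are
uniformly continuous on bounded sets of intensity matrices, so
Lemma~\ref{lem:skeleton} with small $\delta$ gives \eqref{eq:hump}. Since
$w(S_t)=t$ and $\zeta(S_t)=0$, taking $\varepsilon$ small also gives
\eqref{eq:top}.
\end{proof}

It remains to choose a base whose drift reads off $w$. Let it have unit
volatilities and first-kind transitions at rate $1$ between all distinct phases.
From every phase it launches into phase $1$ at rate $1$ and height $1$. Then
$\cR_{\mathrm b}(V)=\e(\e^\top+\nu)-(p+1)I$, with invariant vector
$(\e^\top+\nu)/(p+1)$. Taking $\mu_i=(p+1)\mathbf 1_{\{i=2\}}-2+e^{-7}$ gives
\begin{equation}
\label{eq:basedrift}
d_{\mathrm b}(V)=e^{-7}-e^{-w(V)} .
\end{equation}

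\begin{proof}[Proof of Theorem~\ref{thm:three}]
Use the types and tops of Lemma~\ref{lem:hump} and the base just defined. Put
$w_m(t)=w(U_{km})=w(\Phi^m(U_0(t)))$. This is continuous in $t$ by
Lemma~\ref{lem:basic}(c). By \eqref{eq:hump} and \eqref{eq:top}, the matrices
$U_{km}$ stay in $\cV$, and
\begin{equation}
\label{eq:pseudo}
|w_0(t)-t|\le\tfrac12,\qquad |w_{m+1}(t)-f(w_m(t))|\le\tfrac12,\quad m\ge0 .
\end{equation}
By \eqref{eq:basedrift} and Lemma~\ref{lem:base}, $\Sigma_{km}$ is stable if
$w_m(t)<7$ and transient if $w_m(t)>7$.

(a) Take $L=10^4$. Direct evaluation gives
\begin{equation}
\label{eq:values}
f(1)<0.2,\qquad f(6)>15,\qquad f(8)>13,\qquad f(12)<0.1 .
\end{equation}
Let $I_m=[1,6]$ if $m\in\mathcal S$, and $I_m=[8,12]$ otherwise. We construct
compact intervals $[0,13]\supset J_0\supset J_1\supset\cdots$ with
$w_m(J_m)=I_m$. Recall that if a continuous image of a compact interval contains
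a compact interval $I$, then some compact subinterval is mapped exactly onto $I$.
By \eqref{eq:pseudo}, $w_0([0,13])\supset[1,12]$, which gives $J_0$. Given $J_m$,
take two points of it at which $w_m$ equals the two endpoints of $I_m$. By
\eqref{eq:pseudo} and \eqref{eq:values}, $w_{m+1}$ is less than $1$ at one of
them and greater than $12$ at the other. Thus $w_{m+1}(J_m)\supset[1,12]$, which
gives $J_{m+1}$. Any $t\in\bigcap_mJ_m$ has the required property.

(b) Take $L=9$ and $t=0$. For $0\le w\le1$ we have $1\le\varphi(w)\le2.32$, so
$f(w)>13$. For $w\ge8$ we have $9.9\le\varphi(w)\le10$, so $f(w)<0.1$. By
\eqref{eq:pseudo} and induction, $w_m(0)\le1$ for even $m$ and $w_m(0)\ge12$ for
odd $m$. This proves both the alternation and the failure of convergence.
\end{proof}

\begin{remark}
The proof needs only the bounds $62/N$ and $3/4$ in place of $61/N$ and $1/2$ in
Lemma~\ref{lem:hump}, and it uses the sign of the base drift only where
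$|w-7|\ge1$. The exponents stay in a bounded set. On that set, by
Lemma~\ref{lem:basic}, each step changes uniformly little under small changes in
the drifts, volatilities and rates, and under weakly small changes in the launch
laws. The stability patterns in (a) and (b) therefore survive small perturbations
that preserve the period, with $t$ chosen anew in (a). For instance, the launch
heights may be Erlang variables of high order.
\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}

For periodic stacks without color skipping and with negative censored drifts,
convergence of the backward recursion is guaranteed by identical colors or by
having at most two phases, and by no other combination of period and number of
phases. In every other case there are stacks for which stability at any finite
collection of depths gives no information about stability at the remaining
depths $km+2$. This helps to explain the recursive form of the stability
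condition of \citet{BMP2026}.

Two questions remain. First, our examples use widely separated rates, and we have
not shown that aperiodic stability patterns occur on a set of parameters of
positive measure. Second, when launches may skip colors, each step depends on
several earlier exponents. The two-phase recursion is then no longer planar, and
we do not know whether it always converges.

\appendix
\section{Proofs of the Convergence Results}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $D=0$, then $\cR$ is constant, and Lemma~\ref{lem:basic}(b) gives
$U_n=G=U_\infty$ for $n\ge1$. Assume that $D\ne0$.

\emph{Step 1: the least solution.}
Since $\cR(V)\ge T$, Lemma~\ref{lem:basic}(a) bounds the diagonals of all values
of $\Psi$ and of all subintensity solutions of \eqref{eq:G}. Choose $\rho$
strictly larger than this bound and than $\max_i|(U_0)_{ii}|$. Put $G_0=-\rho I$
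and $G_n=\Psi(G_{n-1})$. Then $G_0$ lies below $G_1$, below $U_0$, and below every
subintensity solution $V$ of \eqref{eq:G}. By Lemma~\ref{lem:basic}(b) and
induction,
\[
G_n\le G_{n+1},\qquad G_n\le U_n,\qquad G_n\le V .
\]
Hence $G_n$ increases to a subintensity matrix $G$. By continuity $G$ solves
\eqref{eq:G}, so it is the least solution. It is irreducible by
Lemma~\ref{lem:basic}(a).

Let $-\eta\le0$ be the Perron eigenvalue of $G$, with right eigenvector $v>0$, and
put $\Pi=I-\e u$. The range of $\Pi$ is $\{x:ux=0\}$, the invariant subspace
belonging to the other eigenvalues of $G$. Thus there is $\gamma>\eta$ such that
\begin{equation}
\label{eq:gap}
\|e^{Gs}\Pi\|=O(e^{-\gamma s}),\qquad s\ge0 .
\end{equation}
Fix $\gamma'\in(\eta,\gamma)$, and choose $n_0$ so that $G_nv\ge-\gamma'v$ for
$n\ge n_0$.

\emph{Step 2: an error identity.}
For $n\ge1$ put $K_n=U_n+A^{-1}\Dm$. Let $V,V'$ be subintensity matrices with
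$AV'^2+\Dm V'+\cR(V)=0$. Subtracting this from the equation for $U_n$ gives
\[
K_n(U_n-V')+(U_n-V')V'=-A^{-1}\big(\cR(U_{n-1})-\cR(V)\big).
\]
Multiply by $e^{K_nt}$ on the left and by $e^{V't}$ on the right, and integrate
over $t\ge0$. The first factor decays exponentially by Lemma~\ref{lem:basic}(c),
and the second is bounded. Using \eqref{eq:duhamel}, we obtain
\begin{equation}
\label{eq:error}
U_n-V'=\int_0^\infty\!\dd t\;e^{K_nt}A^{-1}\int D(\dd y)\int_0^y\!\dd s\;
e^{U_{n-1}(y-s)}\,(U_{n-1}-V)\,e^{Vs}e^{V't}.
\end{equation}
All factors to the left of $U_{n-1}-V$ are nonnegative. Integrating them against
$e^{-z(s+t)}$, for $z\ge0$, gives
\[
H_n(z)=(zI-K_n)^{-1}A^{-1}\int D(\dd y)\int_0^ye^{U_{n-1}(y-s)}e^{-zs}\,\dd s .
\]
The resolvent is strictly positive and $D\ne0$, so $H_n(z)$ maps strictly positive
vectors to strictly positive vectors.

Choose $\ell>0$, depending only on the type, with $K_n+\ell I\ge0$ for all
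$n\ge1$. This matrix has spectral radius less than $\ell$, so
\[
(zI-K_n)^{-1}=\sum_{j\ge0}\frac{(K_n+\ell I)^j}{(z+\ell)^{j+1}} .
\]
Comparing term by term, and using $e^{-\gamma s}\le e^{-\gamma's}$, we get
\begin{equation}
\label{eq:gain}
H_n(\gamma)\le\vartheta H_n(\gamma'),\qquad
\vartheta=\frac{\gamma'+\ell}{\gamma+\ell}<1 .
\end{equation}

\emph{Step 3: control of the weights.}
Put $x_n=(U_n-G_n)v$. These vectors are bounded, and $x_0>0$. Apply
\eqref{eq:error} with $V=G_{n-1}$ and $V'=G_n$, and multiply by $v$. The
inequality $G_jv\ge-zv$ implies $e^{G_js}v\ge e^{-zs}v$. It holds with $z=\rho$
for all $j$, and with $z=\gamma'$ for $j\ge n_0$. Since $U_{n-1}-G_{n-1}\ge0$, it
follows that
\begin{equation}
\label{eq:super}
x_n\ge H_n(\rho)x_{n-1}>0\quad(n\ge1),\qquad
x_n\ge H_n(\gamma')x_{n-1}\quad(n>n_0).
\end{equation}

\emph{Step 4: contraction.}
We claim that, for some constant $c_1$,
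\begin{equation}
\label{eq:claim}
\big|(U_n-G)e^{Gr}\Pi\big|\le c_1\vartheta^ne^{-\gamma r}\,x_n\e^\top,
\qquad r\ge0,\ n\ge n_0 .
\end{equation}
For $n=n_0$ this follows from \eqref{eq:gap} and $x_{n_0}>0$. For $n>n_0$, apply
\eqref{eq:error} with $V=V'=G$, multiply on the right by $e^{Gr}\Pi$, and use the
induction hypothesis with $s+t+r$ in place of $r$. This gives
\[
\big|(U_n-G)e^{Gr}\Pi\big|
\le c_1\vartheta^{n-1}e^{-\gamma r}H_n(\gamma)x_{n-1}\e^\top
\le c_1\vartheta^ne^{-\gamma r}x_n\e^\top,
\]
by \eqref{eq:gain} and \eqref{eq:super}, and proves \eqref{eq:claim}. Finally,
$U_n\e=0$ implies $(U_n-G)\Pi=U_n-U_\infty$. Taking $r=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Let $\widetilde T_n$ be the censored phase matrix at distance $n$ from the top,
with invariant probability vector $\xi_n$. Let $m_n(y)$ be the matrix of expected
active times spent in each phase by that color before it depletes from height
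$y$. Integrating the product form in \citet[Theorem~4.9]{BMP2026} shows that
$q_C(j)$, as a function of $j$, is proportional to
\begin{equation}
\label{eq:weights}
\xi_{C-1}M_{C-2}M_{C-3}\cdots M_{C-j}\,\e,\qquad M_n=\int D(\dd y)\,m_n(y),
\end{equation}
with an empty product for $j=1$.

By Lemma~4.6 of that paper, $m_n(y)=yP+(I-e^{U_ny})Z$ for matrices $P,Z$ with
$U_nP=0$ and $\widetilde T_nZ=-I-\Dm P$. Here and in the next display, $A$ and
$\Dm$ are those of the top when $n=0$. Thus $m_n'(y)=e^{U_ny}(P-U_nZ)$, and
\eqref{eq:qme} gives $(AU_n+\Dm)(P-U_nZ)=-I$. Consequently $M_n=\Lambda_nB_n$,
where
\[
\Lambda_n=\int D(\dd y)\int_0^ye^{U_ns}\,\dd s,\qquad B_n=-(AU_n+\Dm)^{-1}>0 .
\]
The intensity matrix $U_\infty$ solves \eqref{eq:G}, and all $\mu_i$ are
negative. Lemma~\ref{lem:basic}(c) therefore allows the same definitions for
$n=\infty$, with $\widetilde T_\infty=\cR(U_\infty)$.

Let $\beta$ be the invariant probability vector of $U_\infty$. Since
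$(U_n-U_\infty)\e=0$, identity \eqref{eq:duhamel} gives
\[
\sup_{s\ge0}\|e^{U_ns}-e^{U_\infty s}\|
\le\|U_n-U_\infty\|\int_0^\infty\|e^{U_\infty t}-\e\beta\|\,\dd t .
\]
As $D$ has finite first moments, Theorem~\ref{thm:one} yields
$\|M_n-M_\infty\|=O(\vartheta^n)$. For $0\le n\le\infty$, row $i$ of $M_n$
vanishes if row $i$ of $D$ does, and is strictly positive otherwise. Hence, for
some $c_2$ and all $n\ge0$,
\[
e^{-c_2\vartheta^n}M_\infty\le M_n\le e^{c_2\vartheta^n}M_\infty .
\]
Also $\xi_n>0$ and $\xi_n\to\xi_\infty>0$. So \eqref{eq:weights} is within
constant factors of $\xi_\infty M_\infty^{j-1}\e$. The row structure of $M_\infty$
shows that its spectral radius $\varrho$ is positive and has a strictly positive
left eigenvector. Therefore $\xi_\infty M_\infty^{j-1}\e$ is within constant
factors of $\varrho^j$, and normalization gives the stated bounds.

Finally, \eqref{eq:G} can be written as
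$(AU_\infty+\Dm+\Lambda_\infty)U_\infty=-Q$. The row vector
$\pi(AU_\infty+\Dm+\Lambda_\infty)$ thus annihilates $U_\infty$. Its entries sum
to $\kappa$, so it equals $\kappa\beta$. Multiplying by $B_\infty$ gives
$\pi M_\infty-\pi=\kappa\beta B_\infty$. For a nonnegative right eigenvector
$x\ne0$ of $M_\infty$ belonging to $\varrho$, we obtain
$(\varrho-1)\pi x=\kappa\beta B_\infty x$. Both $\pi x$ and $\beta B_\infty x$ are
positive, so $\varrho-1$ has the sign of $\kappa$.
\end{proof}

\begin{proof}[Proof of convergence in Theorem~\ref{thm:two}]
Identify an irreducible $2\times2$ intensity matrix $U$ with
$z=(a,b)=(U_{12},U_{21})$, and write $s=a+b$. Let $z_n$ correspond to $U_n$.
Constants below depend only on the $k$ types and the top.

\emph{Step 1: the step in coordinates.}
Fix one of the types, and put $\tau_1(z)=\cR(U)_{12}$ and
$\tau_2(z)=\cR(U)_{21}$. Let $z'=(a',b')$ be the image of a point $z$ of the orbit
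under the corresponding step. Since $U^2=-sU$ for any such matrix, \eqref{eq:qme}
reads
\begin{equation}
\label{eq:two-step}
\tau_1(z)=a'(A_1s'-\mu_1),\qquad \tau_2(z)=b'(A_2s'-\mu_2).
\end{equation}
Both brackets are positive, because $\tau_1,\tau_2>0$. With $P(y)=e^{Uy}$,
\[
\tau_1(z)=T_{12}+\int D_{11}(\dd y)P_{12}(y)+\int D_{12}(\dd y)P_{22}(y).
\]
Put $g=\int_0^ye^{-sx}\,\dd x$ and $h=\int_0^yxe^{-sx}\,\dd x$, so that
$0<sh<g\le1/s$. Then $P_{12}=ag\le1-bg=P_{22}$, and
\[
\partial_aP_{12}=g-ah,\quad -\partial_bP_{12}=ah,\quad
\partial_aP_{22}=bh,\quad -\partial_bP_{22}=g-bh .
\]
All four quantities lie in $(0,g]$, and $g=P_{12}/a\le P_{22}/a$. Integrating, and
then exchanging the phases, gives
\begin{equation}
\label{eq:elastic}
0\le\partial_a\tau_1\le\frac{\tau_1}a,\quad
0\le-\partial_b\tau_1\le\frac{\tau_1}a,\quad
0\le\partial_b\tau_2\le\frac{\tau_2}b,\quad
0\le-\partial_a\tau_2\le\frac{\tau_2}b .
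\end{equation}
These derivatives are continuous. Moreover, either $\tau_1$ is constant or
$\partial_a\tau_1>0$ everywhere, and likewise for $\tau_2$ and
$\partial_b\tau_2$.

The coordinates of $z_n$ are bounded above by Lemma~\ref{lem:basic}(a). Since
$\tau_1\ge T_{12}+\int D_{12}(\dd y)e^{-by}$ and $Q_{12}>0$, the values of
$\tau_1$ along the orbit are bounded away from zero. The same holds for $\tau_2$.
By \eqref{eq:two-step}, the orbit lies in a compact rectangle
$\mathcal K\subset(0,\infty)^2$.

\emph{Step 2: comparable pairs.}
Write $z\preceq\bar z$ if $a\le\bar a$ and $b\ge\bar b$. We compare $z=z_n$ with
$\bar z=z_{n+k}$, which are mapped by the same type. Suppose that
$z\preceq\bar z$. By \eqref{eq:elastic}, $\tau_1(z)\le\tau_1(\bar z)$ and
$\tau_2(z)\ge\tau_2(\bar z)$. Assume that $a'>\bar a'$. If $s'\ge\bar s'$, then
\eqref{eq:two-step} gives $\tau_1(z)>\tau_1(\bar z)$. If $s'<\bar s'$, then
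$b'<\bar b'$ and \eqref{eq:two-step} gives $\tau_2(z)<\tau_2(\bar z)$. Both are
impossible, so $a'\le\bar a'$. Symmetrically $b'\ge\bar b'$, and therefore
$z'\preceq\bar z'$. The same argument applies when $\bar z\preceq z$.

Thus, if $z_n$ and $z_{n+k}$ are comparable for one $n$, they are ordered in the
same way for all later $n$. Each sequence $(z_{km+r})_m$ then has bounded and
eventually monotone coordinates, and converges.

\emph{Step 3: incomparable pairs.}
Suppose now that $z_n$ and $z_{n+k}$ are incomparable for every $n$. Label one
such pair $z,\bar z$ so that $a<\bar a$ and $b<\bar b$, and put
\[
\delta_1=|\log(\bar a/a)|,\qquad \delta_2=|\log(\bar b/b)| .
\]
Define $\delta_1',\delta_2'$ in the same way for the images, and write
$t_i=\tau_i(z)$ and $\bar t_i=\tau_i(\bar z)$.

The images are incomparable, so $\bar a'-a'$, $\bar b'-b'$ and $\bar s'-s'$ have
a common nonzero sign. By \eqref{eq:two-step}, $\bar t_1-t_1$ and $\bar t_2-t_2$
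have this sign too, and
\[
\Big|\log\frac{\bar t_i}{t_i}\Big|
=\delta_i'+\Big|\log\frac{A_i\bar s'-\mu_i}{A_is'-\mu_i}\Big| .
\]
The brackets are positive and bounded above, and
$|\bar s'-s'|=|\bar a'-a'|+|\bar b'-b'|$. On $\mathcal K$ the last term is
therefore at least a fixed positive multiple of $\delta_i'$. So there is a
constant $\lambda\in(0,1)$ with
\begin{equation}
\label{eq:lambda}
\delta_i'\le\lambda\,|\log(\bar t_i/t_i)|,\qquad i=1,2 .
\end{equation}

Suppose first that the common sign is positive. By \eqref{eq:elastic},
$t_1<\bar t_1\le\tau_1(\bar a,b)\le(\bar a/a)t_1$, and similarly for $t_2$. Hence
\begin{equation}
\label{eq:noflip}
\delta_1'\le\lambda\delta_1,\qquad \delta_2'\le\lambda\delta_2 .
\end{equation}

Suppose next that it is negative. By \eqref{eq:elastic},
\[
t_1>\bar t_1\ge e^{-(\bar b-b)/\bar a}\,\tau_1(\bar a,b)
\ge e^{-(\bar b-b)/\bar a}\,t_1 .
\]
Since $\bar b-b\le\bar b\delta_2$, this and its symmetric counterpart give
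\begin{equation}
\label{eq:flip}
\delta_1'\le\lambda\,\frac{\bar b}{\bar a}\,\delta_2,\qquad
\delta_2'\le\lambda\,\frac{\bar a}{\bar b}\,\delta_1 .
\end{equation}
In this case $\tau_1$ is not constant, so $\partial_a\tau_1$ is bounded away from
zero on $\mathcal K$. Thus
$0>\bar t_1-t_1\ge c_3(\bar a-a)-c_4(\bar b-b)$ for positive constants $c_3,c_4$,
which bounds $\delta_1/\delta_2$ above. The same argument for $\tau_2$ bounds
$\delta_2/\delta_1$. With \eqref{eq:flip}, we get
$\max(\delta_1',\delta_2')\le c_5\sqrt{\delta_1\delta_2}$.

In both cases $\delta_1'\delta_2'\le\lambda^2\delta_1\delta_2$. For the pair
$(z_n,z_{n+k})$ we therefore have $\delta_1\delta_2=O(\lambda^{2n})$. Let
$\omega_n=\max(\delta_1,\delta_2)$ for that pair. The two cases give
$\omega_{n+1}\le\max(\lambda\omega_n,c_6\lambda^n)$, so
$\omega_n=O(\lambda^n)$. The differences $z_{n+k}-z_n$ are thus absolutely
summable, and each sequence $(z_{km+r})_m$ converges.
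\end{proof}

\begin{thebibliography}{99}

\bibitem[Asmussen(1995)]{Asmussen1995}
Asmussen, S. (1995). Stationary distributions for fluid flow models with or
without Brownian noise. \emph{Stochastic Models}, 11:21--49.

\bibitem[Battagliola et~al.(2026)]{BMP2026}
Battagliola, M.~L., Medina-Vald\'es, E., and Peralta, O. (2026). Colored
Markov-modulated Brownian motion for preemptive workload stacks.
arXiv:2607.24533.

\bibitem[Bini et~al.(2022a)]{BLM2022a}
Bini, D.~A., Latouche, G., and Meini, B. (2022a). A family of fast fixed point
iterations for M/G/1-type Markov chains. \emph{IMA Journal of Numerical
Analysis}, 42. Theorem numbers refer to arXiv:2008.11051.

\bibitem[Bini et~al.(2022b)]{BLM2022b}
Bini, D.~A., Latouche, G., and Meini, B. (2022b). Numerical solution of a matrix
integral equation arising in Markov modulated L\'evy processes. \emph{SIAM
Journal on Scientific Computing}, 44. arXiv:2107.11611.

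\bibitem[D'Auria et~al.(2010)]{DAuria2010}
D'Auria, B., Ivanovs, J., Kella, O., and Mandjes, M. (2010). First passage of a
Markov additive process and generalized Jordan chains. \emph{Journal of Applied
Probability}, 47:1048--1057.

\bibitem[de~Mottoni and Schiaffino(1981)]{deMottoni1981}
de~Mottoni, P. and Schiaffino, A. (1981). Competition systems with periodic
coefficients: a geometric approach. \emph{Journal of Mathematical Biology},
11:319--335.

\bibitem[He et~al.(2001)]{HMR2001}
He, C., Meini, B., and Rhee, N.~H. (2001). A shifted cyclic reduction algorithm
for quasi-birth-death problems. \emph{SIAM Journal on Matrix Analysis and
Applications}, 23:673--691.

\bibitem[Holroyd and Martin(2021)]{HolroydMartin2021}
Holroyd, A.~E. and Martin, J.~B. (2021). Galton--Watson games. \emph{Random
Structures \& Algorithms}, 59. arXiv:1904.04150.

\bibitem[Karp and Sipser(1981)]{KarpSipser1981}
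Karp, R.~M. and Sipser, M. (1981). Maximum matchings in sparse random graphs. In
\emph{22nd Annual Symposium on Foundations of Computer Science}, pages 364--375.

\bibitem[Li and Yorke(1975)]{LiYorke1975}
Li, T.-Y. and Yorke, J.~A. (1975). Period three implies chaos. \emph{American
Mathematical Monthly}, 82:985--992.

\bibitem[McKay et~al.(1982)]{McKay1982}
McKay, S.~R., Berker, A.~N., and Kirkpatrick, S. (1982). Spin-glass behavior in
frustrated Ising models with chaotic renormalization-group trajectories.
\emph{Physical Review Letters}, 48:767--770.

\bibitem[Rogers(1994)]{Rogers1994}
Rogers, L.~C.~G. (1994). Fluid models in queueing theory and Wiener--Hopf
factorization of Markov chains. \emph{Annals of Applied Probability},
4:390--413.

\bibitem[Smith(1998)]{Smith1998}
Smith, H.~L. (1998). Planar competitive and cooperative difference equations.
\emph{Journal of Difference Equations and Applications}, 3:335--357.

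\bibitem[Van~Houdt(2026)]{VanHoudt2026}
Van~Houdt, B. (2026). Colored Markov modulated fluid queues. arXiv:2601.20537.

\end{thebibliography}
\end{document}
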